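# The computational price of separate penalties in discriminant analysis for multivariate functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized discriminant analysis with $p$ functional predictors can use one penalty per predictor, but a grid search over the penalties takes time exponential in $p$. We ask how many more subjects an efficient method needs in order to predict as well as the best choice of penalties. We consider two equally likely Gaussian classes with a common covariance and overall mean zero, and measure accuracy by the excess prediction risk of optimal scoring.

A factor of order $p$ suffices. With $O(pn)$ subjects, an unpenalized fit on landmark curves matches the best-tuned estimator with $n$ subjects, up to a constant factor and a term of order $(\log\log n)/n$. The method is invariant to the units of each predictor and needs no condition on the covariance.

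For kernels of infinite rank and large $p$, the factor cannot be lowered to $p^{1-\epsilon}$. We prove this unconditionally for efficient statistical query learners. For all polynomial-time learners, we prove it under a conjecture about a planted detection problem, which we verify for low-degree polynomial tests. The construction treats the penalties as resistances in an electrical network.

## 1 Introduction

### 1.1 Background: multivariate functional discriminant analysis

Imaging studies often record several curves per subject. In the diffusion MRI application of Sun (2022), seven functions measured along a white matter bundle are used to classify memory status. That thesis converts the problem into penalized regression by optimal scoring (Hastie, Buja & Tibshirani, 1995). It estimates one coefficient function per predictor in a reproducing kernel Hilbert space (RKHS).

All predictors share one penalty parameter in that work, as they do in the theory of Lila, Zhang & Rane (2021). As a result, one predictor was multiplied by 1000 by hand. Sun (2022) observes that separate parameters would be more flexible but slow to tune, and closes by asking for an efficient alternative. We study what such an alternative can achieve.

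### 1.2 Choosing several penalties

In fixed-design Gaussian regression, tuning one quadratic penalty is essentially free (Bellec & Yang, 2020). Under regularity conditions, validation over several penalties is also statistically cheap (Feng & Simon, 2019). The difficulty is computational. Practical algorithms optimize a nonconvex criterion locally (Gu & Wahba, 1991; Wood, 2000). Ignatiadis & Lolas (2020) give an efficient and asymptotically optimal rule for grouped ridge regression, within a random effects model.

Separate penalties include subset selection as a limiting case, and subset selection is NP-hard (Natarajan, 1995). This leaves open whether a different kind of estimator can predict equally well. The closest results on that question are by Buhai, Ding & Tiegel (2024) and Kelner, Koehler, Meka & Rohatgi (2024). Using negatively spiked covariances, they give evidence that efficient $k$-sparse regression needs about $k^2$ observations rather than $k\log p$. Least squares needs only about $p$ observations, so this gap is at most of order $\sqrt p$. We obtain the larger gap $p^{1-\epsilon}$ for penalty tuning, together with a matching algorithm.

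Section 2 presents the algorithm and its guarantee. Section 3 gives the lower bounds, and Section 4 discusses their scope. Auxiliary results are in Appendix A, and the proofs are in Appendices B and C.

### 1.3 Setup and Notation

Let $T=[0,1]$. The data are independent copies of $(Y,X)$, where $X=(X_1,\dots,X_p)\in\mathcal L^2(T)^p$.

**Assumption 1.** The label $Y$ is uniform on $\{-1,1\}$. Given $Y$, the predictor $X$ is Gaussian with mean $Y\mu$ and a covariance that does not depend on $Y$.

The values $\pm1$ are the population optimal scores. The covariance is arbitrary, so the predictors may be strongly dependent. The perfect classification regime of Delaigle & Hall (2012) is included.

Let $K$ be a continuous positive semidefinite kernel, with RKHS $\mathcal H_K$ and integral operator $L_K$. Write $U_l=L_K^{1/2}X_l$. Each $\beta\in\mathcal H_K^p$ defines a *score* $\langle X,\beta\rangle=\sum_l\langle X_l,\beta_l\rangle$. Set

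$$\mathrm{Loss}(\beta)=E\big[(Y-\langle X,\beta\rangle)^2\big],\qquad \sigma^2=\inf_\beta \mathrm{Loss}(\beta),\qquad \mathcal E(\beta)=\mathrm{Loss}(\beta)-\sigma^2 .$$

If the infimum is attained at $\beta_0$, then $\mathcal E(\beta)=E[\langle X,\beta-\beta_0\rangle^2]$. This is the out-of-sample risk studied by Sun (2022).

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a subscript shows a dependence. Numbered constants are fixed.

### 1.4 Objective function

For $\lambda\in(0,\infty)^p$, the estimator with separate penalties is

$$\boxed{\hat\beta_\lambda=\underset{\beta\in\mathcal H_K^p}{\arg\min}\ \frac1n\sum_{i=1}^n\big(y_i-\langle x_i,\beta\rangle\big)^2+\sum_{l=1}^p\lambda_l\|\beta_l\|_K^2}\tag{1}$$

Our benchmark is

$$R_n(\lambda)=E\,\mathcal E(\hat\beta_\lambda),\qquad R_n^*=\inf_\lambda R_n(\lambda).$$

Thus $R_n^*$ is the exact risk of (1) when the penalties are chosen by someone who knows the distribution. It already accounts for every fixed rescaling of the predictors.

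A competing learner may return any $\beta$, whether or not it has the form (1). In statements about running time, curves are given by finitely many coordinates, arithmetic is exact, and Gaussian variables can be drawn.

## 2 The landmark classifier

### 2.1 Rationale

By the representer theorem, the solution of (1) has the form

$$\hat\beta_{\lambda,l}=\lambda_l^{-1}\sum_{i=1}^n\alpha_iL_Kx_{li}.$$

The tuning problem is nonconvex because the coefficients are products $\lambda_l^{-1}\alpha_i$. We replace these products by free coefficients, and regularize by using only $q$ subjects as *landmarks*:

$$\mathcal V_q=\Big\{\beta:\ \beta_l=\sum_{i=1}^q c_{li}L_Kx_{li},\quad (c_{li})\in\mathbb R^{p\times q}\Big\}.$$

For a single kernel this is the Nyström space, whose size acts as a regularization parameter (Rudi, Camoriano & Rosasco, 2015). Balcan, Blum & Srebro (2008) pooled landmark features from several similarity functions. Our contribution in this section is the comparison with the exact risk $R_n^*$.

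### 2.2 Estimation and classification rule

Given $N$ subjects, form three disjoint parts of size $N'=\lfloor N/3\rfloor$.

**Step 1.** For $q=1,2,4,\dots$ with $pq\le N'$, build $\mathcal V_q$ from the first $q$ subjects of the first part.

**Step 2.** For each $q$, fit the labels of the second part by ordinary least squares over $\mathcal V_q$.

**Step 3.** Let $\tilde\beta$ be the fit with the smallest squared error on the third part.

A new subject is classified by the sign of $\langle x^*,\tilde\beta\rangle$. The procedure uses at most $N^2$ kernel entries $\langle x_{li},L_Kx_{lj}\rangle$ and $O(N^3)$ arithmetic operations. Multiplying a predictor by a nonzero constant leaves the fitted score unchanged.

### 2.3 Theory

The main step is to show that a small risk for (1) forces a small landmark space to be accurate.

**Lemma 2.1** Suppose Assumption 1 holds. Fix $n$ and $\lambda$, and let $\bar R=R_n(\lambda)+\sigma^2/n$. There is an integer $q_0\in[1,n]$ with $\sigma^2q_0/n\le C\bar R$ and the following property. For each $\eta\in(0,1)$ and each $q\ge C_\eta q_0$, with probability at least $1-\eta$,

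$$\min_{\beta\in\mathcal V_q}\mathcal E(\beta)\le C_\eta\bar R .$$

**Theorem 2.2** Suppose Assumption 1 holds, and let $\eta\in(0,1)$. For all $p$, $n$ and $N\ge C_\eta\,pn$, with probability at least $1-\eta$,

$$\boxed{\mathcal E(\tilde\beta)\le C_\eta\Big(R_n^*+\frac{\sigma^2\log\log(16n)}{n}\Big)}$$

The constant depends only on $\eta$.

In words, a sample larger by a factor of order $p$ replaces the search over penalties. For example, if $R_n^*=O(n^{-\alpha})$ with $0<\alpha<1$, the landmark classifier has risk of order $(p/N)^\alpha$ in probability. It does not need to know $\alpha$ or the right scaling of the predictors. The proofs are in Appendix B.

## 3 Lower bounds

**Assumption 2.** The operator $L_K$ has infinitely many positive eigenvalues.

Both the Sobolev kernel and the exponential kernel of Sun (2022) satisfy this assumption.

### 3.1 Model setup

Fix an integer $h\ge2$, and suppose $p\ge4h$. Put $k=\lfloor p/(2h)\rfloor$ and $m=k^h$. Consider a rooted tree of depth $h$ in which every non-leaf node has $2k$ children. The children carry labels $(j,\omega)$, with $j\le k$ and $\omega=\pm1$. Call a node *internal* if it is neither the root nor a leaf.

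A *tree model* is specified by three objects:

- a number $\nu\in\{0,1\}$;
- a number $\delta>0$ with $\delta^2\le p^{-3h}$;
- a centered Gaussian vector $\xi=(\xi_0,(\xi_{j_1\cdots j_h}))\in\mathbb R^{m+1}$ with $E|\xi|^2\le p^h$.

Let $\zeta$ and the variables $Z_v$ at the internal nodes be standard normal. These variables, $\xi$ and $Y$ are all independent. Put $Z_{\rm root}=0$ and

$$S=Y+\nu\zeta+\delta\xi_0 .$$

At the leaf reached by the labels $(j_1,\omega_1),\dots,(j_h,\omega_h)$, put

$$Z_v=S+\delta V_v,\qquad V_v=(2k)^h\,\omega_1\cdots\omega_h\,\xi_{j_1\cdots j_h}.$$

Set $V_v=0$ at the other nodes. We observe the edge differences $W_v=Z_v-Z_{{\rm parent}(v)}$.

Predictor $l=(i,j,\omega)$ collects the $W_v$ for which $v$ has depth $i$ and label $(j,\omega)$. These numbers are the coordinates of $U_l$ along eigenfunctions of $L_K$ with positive eigenvalues. Any remaining predictors are zero. Assumption 1 then holds, and (1) is a weighted ridge regression on $W$.

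For a coefficient vector $b$ on the edges, summation by parts gives

$$\langle b,W\rangle=\langle Db,Z\rangle+\delta\langle b,V\rangle .\tag{2}$$

Here $Z$ lists $S$ and the internal $Z_v$, and has at most $p^{h-1}$ entries. If $b$ is read as a flow, $Db$ lists the total flow into the leaves and the net inflow at each internal node.

### 3.2 Penalties as resistances

For a sign array $s\in\{\pm1\}^{h\times k}$, define

$$\theta_s=\big(1,\ (s_{1j_1}\cdots s_{hj_h})_{j_1,\dots,j_h}\big)\in\{\pm1\}^{m+1}.$$

Send a unit flow $b^s$ from the root, giving child $(j,\omega)$ at depth $i$ the fraction $(2+\omega s_{ij})/(4k)$ of its parent's flow. Since $\sum_\omega\omega(2+\omega s_{ij})/(4k)=s_{ij}/(2k)$, equation (2) gives

$$\langle b^s,W\rangle=Y+\nu\zeta+\delta\langle\theta_s,\xi\rangle .\tag{3}$$

This is the electrical flow when the edge resistances are

$$\lambda^s_{(i,j,\omega)}=\lambda_0\Big(\frac{4k}{2+\omega s_{ij}}-1_{\{i<h\}}\Big).$$

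We use these resistances as penalties. The scale $\lambda_0$ is a constant multiple of $p^{3h}\delta^2$, specified in Appendix C.1. By *grid search* we mean fitting (1) on $n$ subjects for each of these at most $2^{p/2}$ penalty vectors, and validating on $n$ more subjects.

**Lemma 3.1** In a tree model, suppose $E\langle\theta_s,\xi\rangle^2\le\kappa$ and $n\ge Cp^{h-1}$. Then $\nu/2\le\sigma^2\le\nu/2+\delta^2\kappa$, and

$$R_n(\lambda^s)\le Cp^{h-1}\Big(\frac\nu n+\delta^2\kappa+p^{6h}\delta^4\Big)+\frac{Ce^{-cn}}{\delta^2}.$$

The sample only has to enforce at most $p^{h-1}$ conservation laws. The penalties then determine the flow on the leaves, whose number is of order $p^h$. This difference is the source of the factor $p$.

To hide $s$, we use the negatively spiked covariance

$$\Gamma_{s,\kappa}=I-\gamma\,\frac{\theta_s\theta_s^T}{m+1},\qquad\gamma=1-\frac\kappa{m+1},\qquad 0<\kappa\le1 .$$

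It satisfies $\theta_s^T\Gamma_{s,\kappa}\theta_s=\kappa$. Hiding a direction in a negative spike is a device of Bandeira, Kunisky & Wein (2020), also used in the sparse regression papers cited above.

### 3.3 Statistical query learners

A statistical query learner sees the distribution through averages. It adaptively submits functions $\psi(Y,X)\in[0,1]$. If $\pi=E\psi$, the oracle $\mathrm{VSTAT}(N)$ may return any number within

$$\max\big\{1/N,\ \sqrt{\pi(1-\pi)/N}\big\}$$

of $\pi$. This models the accuracy available from $N$ subjects (Feldman et al., 2017). Computation between queries is unrestricted.

**Theorem 3.2** Suppose Assumption 2 holds. Fix integers $h\ge2$ and $a\ge1$, and fix $\epsilon\in(0,1)$. For all large $p$, with $n=\lceil Cp^{h-1}\rceil$ and $\delta^2=p^{-a-7h}$, there is a finite family of tree models with the following properties.

(i) In every model, $R_n^*+\sigma^2\le p^{-a}\delta^2$. Grid search attains $\mathcal E\le p^{-a}\delta^2$ with probability at least $0.9$.

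(ii) Let $1\le N\le p^{1-\epsilon}n$, and choose the model uniformly from the family. There is a valid $\mathrm{VSTAT}(N)$ oracle for which every learner making at most $\exp(c_hp^{\epsilon/h})$ queries has, with probability $1-o(1)$,

$$\boxed{\mathcal E\ \ge\ \frac{\delta^2}4\ \ge\ \frac{p^a}{4}\,(R_n^*+\sigma^2)}$$

With the accuracy of $p^{1-\epsilon}n$ subjects, these learners therefore miss the benchmark by an arbitrarily large power of $p$. Since $h$ is arbitrary, this occurs at sample sizes $n$ of arbitrarily high polynomial order.

### 3.4 Polynomial-time learners

To cover all efficient learners we need a computational hypothesis. We propose the following one, which we do not prove.

**Conjecture (order $h$).** Fix $\epsilon\in(0,1)$, let $m=k^h$ and $n_0=\lfloor m^{1-\epsilon}\rfloor$, and draw $s$ uniformly. As $k\to\infty$, no randomized polynomial-time algorithm distinguishes $n_0$ independent draws from $N(0,I_{m+1})$ and $n_0$ independent draws from $N(0,\Gamma_{s,1/m})$ with advantage bounded away from zero.

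For $h=2$, this is a noisy version of detecting a planted rank-one solution of $n_0$ random linear equations on $k\times k$ matrices. The guarantee of Johnston, Lovitz & Vijayaraghavan (2023) for the noiseless problem requires a constant fraction of $k^2$ equations. Polynomial tests obey the conjectured threshold.

**Lemma 3.3** Let $E_0$ and $E_1$ denote expectation in the null and planted cases. If $8n_0d^h\le m$, every polynomial $F$ of degree at most $d$ in the $n_0$ draws satisfies

$$|E_1F-E_0F|^2\le\frac{8n_0d^h}{m}\,\mathrm{Var}_0F .$$

**Theorem 3.4** Suppose Assumption 2 and the conjecture of order $h\ge2$ hold. Fix $\epsilon\in(0,1)$ and an integer $a\ge8h$. Put $n=p^a$ and $N=\lfloor p^{1-\epsilon}n\rfloor$. For all large $p$ there is a family of tree models, with $\sigma^2\in[\frac12,\frac12+\frac2n]$, such that the following hold.

(i) In every model, $R_n^*\le Cp^{h-1}/n$. Grid search attains $\mathcal E\le Cp^{h-1}/n$ with probability at least $0.9$.

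(ii) No polynomial-time learner using $N$ subjects attains

$$\boxed{\mathcal E\le p^{\epsilon/4}\cdot\frac{p^{h-1}}{n}}$$

with probability at least $1/2$ in every model of the family, for all large $p$.

The classes in Theorem 3.2 are almost perfectly separated. In Theorem 3.4 the Bayes error is close to $\Phi(-1)\approx0.16$, so the conditional lower bound also covers overlapping classes. The proofs are in Appendix C.

## 4 Conclusion & Discussion

For Gaussian classes, the accuracy of separately tuned penalties can be recovered in polynomial time at the cost of a factor $O(p)$ in sample size. The method needs no manual scaling. The exponent of $p$ cannot be reduced by efficient statistical query learners. Under the stated conjecture, it cannot be reduced by any polynomial-time learner. The obstruction is computational, because grid search succeeds on the hard models with $2n$ subjects.

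The lower bounds are worst-case statements for large $p$, and the hard models have nearly collinear predictors. They do not say that tuning is difficult for a particular dataset with a few predictors. They concern prediction risk, not the area under the ROC curve. We have not optimized the constants or evaluated the classifier numerically. It remains open whether the conjecture can be replaced by a standard cryptographic assumption.

## Appendix A Auxiliary results

Let $\mathcal S$ be the closure of the scores in the space of square-integrable random variables, with norm $\|\cdot\|$. Let $f$ be the projection of $Y$ on $\mathcal S$, and let $e=Y-f$. Then $\|e\|=\sigma$, and a score $g$ has excess risk $\|g-f\|^2$.

The function $YX$ is Gaussian and independent of $Y$. Hence the elements of $\mathcal S+\mathbb RY$ become jointly Gaussian after multiplication by $Y$. In particular, they are symmetric, have sub-Gaussian norm at most $C\|g\|$, and satisfy

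$$E[g^2g'^2]\le3\|g\|^2\|g'\|^2 .\tag{4}$$

A nonzero score vanishes with probability zero, so the fitted scores in Step 2 are almost surely unique.

**Lemma A.1** There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following properties.

(a) Let $g_1,\dots,g_d\in\mathcal S+\mathbb RY$ be orthonormal, with $d\le c_0n$. With probability at least $1-2e^{-c_0n}$, their empirical second-moment matrix from $n$ subjects lies between $I/2$ and $2I$.

(b) Let $V$ be a random element of a Hilbert space such that $YV$ is Gaussian, and let $\Gamma=E[V\otimes V]$. For $n$ independent copies, with probability at least $1-2e^{-n}$, all unit vectors $a\in\mathbb R^n$ satisfy

$$\Big|\,\big\|\textstyle\sum_ia_iV_i\big\|-\sqrt{\operatorname{tr}\Gamma}\,\Big|\le C_0\sqrt{n\|\Gamma\|_{op}} .$$

*Proof:* Part (a) is the standard covariance bound for isotropic sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1).

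For (b), absorb the labels into $a$. For a centered Gaussian element, Gordon's (1985) inequalities show that the expected maximum and minimum over $a$ are within $\sqrt{n\|\Gamma\|_{op}}$ of $E\|V\|$. Both extrema, and $\|V\|$ itself, are $\sqrt{\|\Gamma\|_{op}}$-Lipschitz functions of standard Gaussian variables. Gaussian concentration gives the claim. A nonzero mean has norm at most $\sqrt{\|\Gamma\|_{op}}$, so it only changes $C_0$. ∎

**Lemma A.2** Let $\mathcal V$ be a fixed space of scores of dimension at most $d\ge1$, with smallest excess risk $\mathcal E_{\mathcal V}$. If $n\ge C_\eta d$, then with probability at least $1-\eta$ the least squares fit has excess risk at most

$$\mathcal E_{\mathcal V}+C_\eta(\sigma^2+\mathcal E_{\mathcal V})\,d/n .$$

*Proof:* Let $\psi$ be an orthonormal basis of $\mathcal V$, and let $e'$ be the residual of $Y$ after projection on $\mathcal V$. The estimation error is the inverse empirical second-moment matrix applied to $n^{-1}\sum_i\psi_ie'_i$. This vector is centered. By (4), its expected squared norm is at most $3d(\sigma^2+\mathcal E_{\mathcal V})/n$. Apply Lemma A.1(a) and Markov's inequality. ∎

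**Lemma A.3** Consider $M$ fixed scores with excess risks $\mathcal E_j$, and suppose $x=\log(2M/\eta)\le cn$. With probability at least $1-\eta$, validation on $n$ subjects selects a score with excess risk at most $3\min_j\mathcal E_j+C\sigma^2x/n$.

*Proof:* The variable

$$(Y-g_j)^2-e^2=(f-g_j)^2+2e(f-g_j)$$

has mean $\mathcal E_j$ and sub-exponential norm at most $C(\mathcal E_j+\sigma\sqrt{\mathcal E_j})$. By Bernstein's inequality and a union bound, every empirical mean is within $\mathcal E_j/2+C\sigma^2x/n$ of $\mathcal E_j$. Compare the selected score with the best one. ∎

## Appendix B Excess Prediction Risk

We prove Lemma 2.1 in B.1–B.5 and Theorem 2.2 in B.6. The splitting of the spectrum follows Bartlett et al. (2020) and Tsigler & Bartlett (2023). The argument in B.5 follows the range approximation method of Halko, Martinsson & Tropp (2011).

### B.1 Setup

Let $\tau_1\ge\tau_2\ge\cdots$ be the positive eigenvalues of the second-moment operator of $(U_l/\sqrt{n\lambda_l})_{l\le p}$. If there are finitely many, set the later $\tau_j$ equal to zero. The standardized principal components form an orthonormal basis of $\mathcal S$. We identify each score with its coordinates in this basis.

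Let $Q=\operatorname{diag}(\tau_j)$, and let row $i$ of $G$ contain the standardized components of subject $i$. The score fitted by (1) is $Hy$, where

$$H=QG^TA^{-1},\qquad A=I+GQG^T .$$

Let $\tilde G$ be the corresponding matrix for $q$ landmarks. The scores of $\mathcal V_q$ include $Q\tilde G^Ta$ for every $a\in\mathbb R^q$, as we see by taking $c_{li}=a_i/(n\lambda_l)$.

Put $C_1=\max(384,4C_0^2)$, and let $C_2$ be a sufficiently large absolute constant. Two cases are immediate.

- If $\sigma^2\le C_2\bar R$, take $q_0=n$. The space $\mathcal V_n$ contains the estimator (1) fitted on the landmarks, and Markov's inequality applies.
- If $\|f\|^2\le C_2\bar R$, take $q_0=1$ and use the zero score.

From now on,

$$\min(\sigma^2,\|f\|^2)>C_2\bar R .\tag{5}$$

In particular $n>C_2$. Define

$$\rho_j=1+\sum_{i>j}\tau_i,\qquad j^*=\min\{j\ge0:\rho_j\ge C_1n\tau_{j+1}\},$$

$$r=\min(j^*,\lfloor c_0n\rfloor),\qquad\rho=\rho_r,\qquad t=n/\rho .$$

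Subscripts 1 and 2 on $f,G,Q,H$ refer to the first $r$ coordinates and the remaining ones. Put

$$A_2=I+G_2Q_2G_2^T,\qquad J=G_2Q_2^2G_2^T .$$

Statements about the first block are vacuous when $r=0$.

### B.2 Decomposition of risk into bias and variance

The residual $e$ is not independent of $X$, so we use a rotation argument. Let $\phi=Gf/\|f\|$ and $\mathbf e=y-Gf$. Let $\Pi$ project $\mathbb R^n$ onto $\phi^\perp$, and put $a_*=\langle y,\phi\rangle/|\phi|^2$.

If $g\in\mathcal S$ is orthogonal to $f$, then $Yg$ is centered and uncorrelated with $Yf$. The scores orthogonal to $f$ are therefore centered Gaussian and independent of $(Y,f)$.

Given the sample, draw a uniform orthogonal matrix $O$ that fixes $\phi$. It follows that $(OG,y)$ has the same law as $(G,y)$. Hence $Hy$ has the same law as $HO^Ty$. The vector $O^Ty$ is $a_*\phi$ plus a uniform vector of length $|\Pi y|$ in $\phi^\perp$. Averaging over $O$ gives

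$$\boxed{R_n(\lambda)=E\Big[\|a_*H\phi-f\|^2+\frac{|\Pi y|^2}{n-1}\|H\Pi\|_F^2\Big]}\tag{6}$$

where $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Consider the following events.

(a) The expression in brackets in (6) is at most $10\bar R$, and $\langle\mathbf e,\phi\rangle^2\le30n\sigma^2$.

(b) $|\phi|^2\ge n/2$ and $|\Pi y|^2=|\Pi\mathbf e|^2\ge n\sigma^2/2$.

(c) $\frac n2I\preceq G_1^TG_1\preceq2nI$ and $|G_2f_2|^2\le2n\|f_2\|^2$.

(d) $(\rho/2-C_0^2n\tau_{r+1})I\preceq A_2\preceq(2\rho+2C_0^2n\tau_{r+1})I$.

(e) $\operatorname{tr}J\ge\frac n2\operatorname{tr}Q_2^2$.

Event (a) has probability at least $0.8$, by (4), (6) and Markov's inequality. Events (b) and (c) follow from Lemma A.1(a), where (b) uses the pair $(f/\|f\|,e/\sigma)$. Event (d) follows from Lemma A.1(b). Event (e) fails with probability at most $8/n$, by (4) and Chebyshev's inequality.

For large $C_2$ the intersection is nonempty. We fix one sample in it, and use that sample to derive deterministic statements about the population.

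Let $\bar f=HGf$ and $\Delta=\|\bar f-f\|$. By (a) and (b),

$$\big|a_*-\|f\|\big|=\frac{|\langle\mathbf e,\phi\rangle|}{|\phi|^2}\le11\sqrt{\bar R}.$$

By (5), $a_*\ge\|f\|/2$. We also have

$$\bar f-f=\frac{\|f\|}{a_*}\Big[(a_*H\phi-f)-(a_*-\|f\|)\frac f{\|f\|}\Big].$$

Therefore

$$\Delta\le29\sqrt{\bar R}\le\|f\| .\tag{7}$$

It follows that $\|H\phi\|=\|\bar f\|/\|f\|\le2$. Using (a) and (b) again,

$$\|H\|_F^2=\|H\Pi\|_F^2+\frac{\|H\phi\|^2}{|\phi|^2}\le\frac{20\bar R}{\sigma^2}+\frac8n\le\frac{28\bar R}{\sigma^2}.\tag{8}$$

### B.3 Variance

Suppose $r\ge1$. Since $r\le j^*$, we have $\rho\le\rho_{r-1}<C_1n\tau_r$. Event (d) then gives $A_2\preceq3C_1n\tau_rI$. Together with (c), this gives

$$M:=Q_1^{1/2}G_1^TA_2^{-1}G_1Q_1^{1/2}\succeq\frac1{6C_1}I .$$

By the Woodbury identity,

$$\operatorname{tr}(H_1G_1)=\operatorname{tr}\big[M(I+M)^{-1}\big]\ge\frac r{7C_1}.$$

Since $\|G_1\|_F^2\le2nr$, the Cauchy–Schwarz inequality yields

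$$r\le98C_1^2\,n\|H\|_F^2 .\tag{9}$$

This also holds when $r=0$. By (5), (8) and (9), we have $r<\lfloor c_0n\rfloor$ for large $C_2$. Thus $r=j^*$, and consequently

$$t\tau_{r+1}\le\frac1{C_1},\qquad\frac\rho4I\preceq A_2\preceq3\rho I,\qquad\|J\|_{op}\le3\rho\tau_{r+1}\le\frac{3\rho^2}{C_1n}.\tag{10}$$

The matrix $A-A_2$ has rank at most $r$. Hence at least $n-r$ eigenvalues of $A$ are at most $3\rho$, and

$$n\|H\|_F^2\ge n\operatorname{tr}(A^{-2}J)\ge\frac n{9\rho^2}\big(\operatorname{tr}J-r\|J\|_{op}\big)\ge\frac{t^2\operatorname{tr}Q_2^2}{18}-\frac r{3C_1}.$$

Combine this with (8) and (9), and recall that $n\bar R/\sigma^2\ge1$. We obtain

$$\boxed{q_0:=\big\lceil1+r+t^2\operatorname{tr}Q_2^2\big\rceil\le\frac{Cn\bar R}{\sigma^2}}$$

This constant does not depend on $C_2$. By (5), we may therefore also assume $q_0\le n$.

### B.4 Bias

Let $\alpha=A^{-1}Gf$, so that $\bar f=QG^T\alpha$. The equation $A\alpha=Gf$ becomes

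$$A_2\alpha=G_1(f_1-\bar f_1)+G_2f_2 .$$

By (c) and (10),

$$|\alpha|\le\frac{4\sqrt{2n}}\rho\,(\Delta+\|f_2\|).$$

Therefore

$$\|\bar f_2\|\le\|J\|_{op}^{1/2}|\alpha|\le\sqrt{96/C_1}\,(\Delta+\|f_2\|)\le\tfrac12(\Delta+\|f_2\|).$$

Since $\|f_2\|\le\Delta+\|\bar f_2\|$, we get $\|f_2\|\le3\Delta$. Put $v=G_1^T\alpha/t$, so that $tQ_1v=\bar f_1$. We have found a fixed vector $v\in\mathbb R^r$ with

$$\boxed{|v|\le32\Delta,\qquad\|f-(tQ_1v,0)\|\le4\Delta}\tag{11}$$

### B.5 Approximation by landmarks

Now draw $q\ge C_\eta q_0$ landmarks. By Lemma A.1 and (10), with probability at least $1-\eta$,

$$\tilde G_1^T\tilde G_1\succeq\frac q2I,\qquad\|tQ_2\tilde G_2^T\|_{op}\le\sqrt{t^2\operatorname{tr}Q_2^2}+C_0\sqrt q\,t\tau_{r+1}\le C\sqrt q .$$

Choose $a=t\tilde G_1(\tilde G_1^T\tilde G_1)^{-1}v$, which has $|a|\le t\sqrt{2/q}\,|v|$. The first block of $Q\tilde G^Ta$ equals $tQ_1v$. The second block has norm at most $C|v|$. By (7) and (11),

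$$\|Q\tilde G^Ta-f\|^2\le C\bar R .$$

This proves Lemma 2.1. ∎

### B.6 Out-of-sample risk

Fix $\lambda$, and allow failure probability $\eta/3$ in each step of the procedure. Let $q$ be the smallest power of two permitted by Lemma 2.1. Then $q\le C_\eta q_0\le C_\eta n$. If the constant in $N\ge C_\eta pn$ is large enough, this $q$ is a candidate and Lemma A.2 applies with $d=pq$. Its fit has excess risk at most

$$C_\eta\Big(\bar R+\frac{\sigma^2pq}{N'}\Big)\le C_\eta\Big(\bar R+\frac{\sigma^2q_0}n\Big)\le C_\eta\bar R .$$

There are at most $1+\log_2N$ candidates. By Lemma A.3, validation costs a factor 3 and an additive term

$$C_\eta\,\sigma^2\,\frac{\log\log(16N)}N\le C_\eta\,\sigma^2\,\frac{\log\log(16n)}n .$$

The procedure does not depend on $\lambda$. Taking a sequence along which $R_n(\lambda)$ decreases to $R_n^*$ proves Theorem 2.2. ∎

## Appendix C Proofs of the lower bounds

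### C.1 Lemma 3.1

Put $M=p^{3h}$ and $\lambda_0=2(1+C_0)^2M\delta^2$. By construction,

$$E|V|^2\le2^h(2k)^{2h}E|\xi|^2\le M,\qquad I\preceq E[ZZ^T]\preceq3I .$$

All coordinates of $Z$ and $V$ are scores. Indeed, the node variables are sums of $W$ along paths, and $S$ is the average of the leaf variables.

Let $b^\circ=b^s/(1+\nu)$ and $e^\circ=Y-\langle b^\circ,W\rangle$. By (3), $E(e^\circ)^2\le\nu/2+\delta^2\kappa$. A score with coefficient $a_0$ on $S$ in (2) has loss at least $(1-a_0)^2+\nu a_0^2\ge\nu/2$. This proves the bounds on $\sigma^2$, and gives $\mathcal E(b^\circ)\le\delta^2\kappa$.

For any score $g$, it follows that $|E[ge^\circ]|^2\le\|g\|^2\delta^2\kappa$. Write $u=\delta^2\kappa+\nu/n$, and use bars for sample averages. By (4),

$$E|\overline{Ze^\circ}|^2\le Cp^{h-1}u,\qquad E|\overline{Ve^\circ}|^2\le CMu .\tag{12}$$

Next we use Ohm's law. Let $\lambda_0w_v$ be the penalty on the edge ending at $v$. Since $k\ge2$, we have $w_v\ge1$. Let $\pi_v$ be the flow of $b^s$ through $v$ when $v$ is not a leaf, and put $\pi_v=0$ at the leaves. The definition of $\lambda^s$ gives

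$$w_vb_v^s=\pi_{{\rm parent}(v)}-\pi_v .$$

The function $1-\pi_v$ takes values in $[0,1]$, vanishes at the root and equals one at the leaves. Summation by parts, as in (2), gives for every $b$

$$\Big|\sum_vw_vb_v^sb_v\Big|\le p^{(h-1)/2}|Db| .\tag{13}$$

Let $\hat b$ solve (1), and put $d=\hat b-b^\circ$. The normal equations imply

$$\overline{\langle d,W\rangle^2}+\lambda_0\sum_vw_vd_v^2=\langle Dd,\overline{Ze^\circ}\rangle+\delta\langle d,\overline{Ve^\circ}\rangle-\lambda_0\sum_vw_vb_v^\circ d_v .\tag{14}$$

By Lemma A.1, with probability at least $1-4e^{-cn}$,

$$\overline{ZZ^T}\succeq I/2,\qquad\overline{VV^T}\preceq(1+C_0)^2MI .$$

On this event, the left side of (14) is at least $|Dd|^2/4+\lambda_0|d|^2/2$. Apply (13) and Young's inequality on the right side to get

$$|Dd|^2+\lambda_0|d|^2\le C\Big(|\overline{Ze^\circ}|^2+\frac{|\overline{Ve^\circ}|^2}M+p^{h-1}\lambda_0^2\Big).$$

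By (2),

$$\mathcal E(\hat b)\le2\delta^2\kappa+C\big(|Dd|^2+\lambda_0|d|^2\big).$$

By (12), this event contributes at most $Cp^{h-1}(u+\lambda_0^2)$ to the expected risk.

On the complement, comparison with $b=0$ in (1) gives $\lambda_0|\hat b|^2\le1$. Since $E|W|^2\le Cp^h$, the loss is at most $C/\delta^2$. This gives the last term of the lemma. ∎

### C.2 Theorem 3.2

Take $\nu=0$, $\kappa=p^{-a-h}$ and $\xi\sim N(0,\Gamma_{s,\kappa})$, with $s$ ranging over all sign arrays. Since $\delta^2=\kappa p^{-6h}$, Lemma 3.1 gives

$$R_n(\lambda^s)+\sigma^2\le Cp^{-a-1}\delta^2$$

for large $p$. Markov's inequality and Lemma A.3, with at most $2^{p/2}$ candidates, prove (i).

For (ii) we use the average correlation method of Feldman et al. (2017). Let $E_0$ refer to the tree model with $\xi\sim N(0,I)$. Let $\Lambda_s$ be the likelihood ratio of $N(0,\Gamma_{s,\kappa})$ to $N(0,I)$. A Gaussian integral gives

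$$E_0[\Lambda_s\Lambda_{s'}]=(1-\gamma^2\varrho^2)^{-1/2},\qquad\varrho=\frac{\langle\theta_s,\theta_{s'}\rangle}{m+1}=\frac{1+\prod_{i=1}^h\langle s_i,s_i'\rangle}{m+1},\tag{15}$$

where $s_i$ is row $i$ of $s$. The expectation is at most $\sqrt{(m+1)/\kappa}$.

Let $x=(m/(16N))^{1/h}$, so that $x\ge c_hp^{\epsilon/h}$. Draw $s$ and $s'$ independently. By Hoeffding's inequality, all $|\langle s_i,s_i'\rangle|$ are at most $\sqrt{xk}$, except with probability $2he^{-x/2}$. Outside that exceptional event,

$$E_0[\Lambda_s\Lambda_{s'}]-1\le\varrho^2\le\frac{4x^h}m=\frac1{4N}.$$

Fix a query $\psi$, and write $\pi_0=E_0\psi$ and $\pi_s=E_0[\Lambda_s\psi]$. If $\mathrm{Var}_0\psi=0$, these means agree. Otherwise, suppose $\pi_0$ is an invalid answer in model $s$. Then

$$\mathrm{Var}_0\psi\le\pi_0(1-\pi_0)\le\pi_s(1-\pi_s)+|\pi_s-\pi_0|\le2N(\pi_s-\pi_0)^2 .$$

Let $\mathcal A$ be the set of such $s$ with $\pi_s>\pi_0$, and suppose it has probability $\alpha>0$. Apply the Cauchy–Schwarz inequality to $\psi-\pi_0$ and the average of $\Lambda_s-1$ over $\mathcal A$. This gives

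$$\frac1{2N}\le\underset{s,s'\in\mathcal A}{\operatorname{average}}\big(E_0[\Lambda_s\Lambda_{s'}]-1\big)\le\frac1{4N}+\frac{2he^{-x/2}}{\alpha^2}\sqrt{\frac{m+1}\kappa}.$$

Hence $\alpha\le e^{-x/5}$ for large $p$. The same bound holds for the invalid cases with $\pi_s<\pi_0$.

The oracle answers $\pi_0$ whenever this is valid, and answers $\pi_s$ otherwise. Fix the learner's random seed, and run it with all answers equal to $\pi_0$. This determines its queries and an output $b$. If there are at most $e^{x/10}$ queries, the actual run has the same output for all but a fraction $2e^{-x/10}$ of the arrays $s$.

It remains to bound the loss of this fixed $b$. Its score has the form $z_0Y+\delta\langle z,\xi\rangle$ plus independent centered noise, where $z\in\mathbb R^{m+1}$ has zeroth coordinate $z_0$. The coordinates of $\theta_s$ are orthonormal functions of $s$, so $\langle z,\theta_s\rangle^2$ has mean $|z|^2$. By Markov's inequality, $z^T\Gamma_{s,\kappa}z\ge|z|^2/2$ except with probability $2/(m+1)$. In that case

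$$\mathrm{Loss}(b)\ge(1-z_0)^2+\frac{\delta^2z_0^2}2\ge\frac{\delta^2}3 .$$

Subtracting $\sigma^2\le\kappa\delta^2$ proves (ii). ∎

### C.3 Lemma 3.3

We use the expansion of Bandeira, Kunisky & Wein (2020). For $n_0$ draws, two likelihood ratios have inner product $(1-\gamma^2\varrho^2)^{-n_0/2}$, by (15). This formula holds for any two unit spike directions with inner product $\varrho$.

Each ratio is the same function of the projections on its direction. Their Hermite components of degree $i$ therefore have inner product equal to a fixed constant times $\varrho^i$. Comparing power series identifies these constants.

Let $\Lambda^{\le d}$ be the projection of the averaged likelihood ratio on polynomials of degree at most $d$. Then

$$E_0(\Lambda^{\le d}-1)^2=\sum_{1\le j\le d/2}\binom{n_0/2+j-1}{j}\gamma^{2j}E\varrho^{2j}.$$

The binomial coefficient is at most $n_0^j$. Also $E\langle s_i,s_i'\rangle^{2j}\le(2jk)^j$, so Minkowski's inequality gives $E\varrho^{2j}\le(4d^h/m)^j$. The sum is at most

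$$\sum_{j\ge1}\Big(\frac{4n_0d^h}m\Big)^j\le\frac{8n_0d^h}m .$$

The lemma follows from the Cauchy–Schwarz inequality. ∎

### C.4 Theorem 3.4

Put $n_0=\lfloor m^{1-\epsilon/(2h)}\rfloor$ and $\delta^2=n_0/N$. The family consists of all tree models with $\nu=1$, this $\delta$, and $E\langle\theta_s,\xi\rangle^2\le2/m$ for some $s$.

With $\kappa=2/m$, we have $\delta^2\kappa\le2/n$ and $p^{6h}\delta^4\le p^{8h}/n^2\le1/n$. Lemmas 3.1 and A.3, with Markov's inequality, give the bounds on $\sigma^2$ and statement (i).

Suppose a learner contradicts (ii). Take $p=2hk$, and let $x_1,\dots,x_{n_0}\in\mathbb R^{m+1}$ be an instance of the detection problem. Run the construction of Section 3.1 with

$$\xi=n_0^{-1/2}\sum_{j=1}^{n_0}g_jx_j,\qquad g\sim N(0,I_{n_0}).$$

Simulate $N$ subjects and give them to the learner. We know this population, so we can compute the loss of the output exactly. Declare the instance planted if

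$$\mathrm{Loss}-\frac12<\frac{n_0}{64N}.\tag{16}$$

This test runs in polynomial time.

**Planted case.** With probability $1-o(1)$,

$$\frac1{n_0}\sum_j|x_j|^2\le p^h,\qquad\frac1{n_0}\sum_j\langle\theta_s,x_j\rangle^2\le\frac2m .$$

The simulated model then belongs to the family. Hence, with probability at least $1/2-o(1)$,

$$\mathrm{Loss}-\frac12\le\frac{p^{h-1+\epsilon/4}+2}n .$$

Since $n_0/N\ge c_hp^{h-1+\epsilon/2}/n$, inequality (16) holds for large $p$.

**Null case.** Let $z_j=\delta n_0^{-1/2}x_{j0}$. Then $z\sim N(0,I_{n_0}/N)$ is independent of all other coordinates of the instance, and

$$S=Y+\zeta+\langle z,g\rangle .$$

Condition on those other coordinates and on the learner's random seed. Condition also on $Y$, $S$, $g$ and the internal node variables of all $N$ subjects. These quantities determine the learner's output.

Conditionally, $z$ is Gaussian with precision matrix $NI+\sum_{i\le N}g^{(i)}g^{(i)T}$. This matrix is at most $3NI$ with probability $1-o(1)$, because $N/n_0\to\infty$.

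The returned score is $a_0S+\langle a',g\rangle$ plus a combination of internal node variables. Here $a_0$ and $a'$ are fixed by the conditioning. Therefore

$$\mathrm{Loss}-\frac12\ge2\Big(a_0-\frac12\Big)^2+|a_0z+a'|^2 .$$

If $a_0<1/4$, the right side exceeds $1/8$. Otherwise it is at least $|z+a'/a_0|^2/16$. By Anderson's inequality, a centered Gaussian law gives the most mass to the centered ball among balls of a given radius. Thus $|z+a'/a_0|^2$ is stochastically at least $\chi^2_{n_0}/(3N)$, which exceeds $n_0/(4N)$ with probability $1-o(1)$.

So (16) fails with probability $1-o(1)$ in the null case. The test has advantage at least $1/2-o(1)$, which contradicts the conjecture. ∎
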